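# Hub Echoes and the Onset of Instability in Cooperative Dynamics on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theories for nonlinear dynamics on networks usually linearize about a mean-field approximation to the fixed point. We show that this approximation omits a leading-order effect: a hub drives its neighbours, which drive it in return. Adding one term for this echo gives an equation that involves the network only through its expected degrees. We prove that this equation locates the tipping point of the full nonlinear system up to a factor $1+o(1)$. The result covers convex superlinear growth and saturating dynamics with a silent state, on sparse uncorrelated random graphs whose largest degree grows as a power of the network size. If the node response has exponent $\alpha>1$ and one mechanism dominates by a power of the network size, we also locate the critical mode. It concentrates on the largest hubs and their neighbours when the echo dominates, and is delocalized when the mean field dominates. For power-law degrees the two regimes meet at the degree exponent $\gamma_c=2+\alpha/(1+\alpha)$. For sublinear dynamics, which are always stable, the same boundary marks the failure of the standard degree scaling: above it, the Jacobian exponents of the largest hubs are divided by $1-\alpha^2$.

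## I. Introduction

A theory of stability for a large networked system should say when a stationary state is lost and which nodes are responsible. May approached the problem by drawing the Jacobian at random [1]. In a nonlinear system, however, the Jacobian is determined by the fixed point, which itself depends on the network. A standard setting for studying this dependence is the Barzel–Barabási family [2],

$$\frac{dx_i}{dt}=f(x_i)+\kappa\sum_{j=1}^N A_{ij}\,g(x_i)h(x_j),\tag{1}$$

where $A$ is the adjacency matrix of an undirected network and $\kappa>0$ is the coupling strength.

Meena *et al.* [3] derived from (1) the Dynamic Jacobian Ensemble, whose entries are powers of the node degrees. Dawn, Ghosh, Meena, Rogers and Hens [4] applied the cavity method to such Jacobians. They predicted that instability starts either at nodes of extreme degree or throughout the network. Both works obtain the fixed point by assuming that all nodes see the same average neighbour. The same assumption underlies widely used estimates of tipping points [5,6] and response times [7]. It is least secure at a hub, whose neighbours all receive a strong common input from the hub itself.

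For linear problems this feedback is well understood. Chung, Lu and Vu [8] showed that the largest eigenvalue of $A$ in a power-law random graph comes from the largest star when the degree exponent exceeds $5/2$, and from the mean field below $5/2$. Their result underlies the hub and collective mechanisms of epidemic onset [9,10]. Buc-d'Alché and Knowles [11] recently proved localization of the extremal eigenvectors for degree sequences of bounded variance. The reflection of a hub's signal has also been discussed for centrality [12], and for the Ising model, where fluctuations cancel it [13]. The spectral results determine the stability of a silent state. They do not locate a tipping point at which the fixed point is unknown and strongly heterogeneous.

Here we solve that problem for two classes of cooperative dynamics on sparse uncorrelated random graphs with polynomially large hubs. We find the tipping point to leading order (Theorem 1) and, away from the crossover between the two mechanisms, the location of the critical mode (Theorem 2). For a third, stable class we find the true degree scaling at the largest hubs (Theorem 3). All statements concern the actual fixed point on the sampled graph. To our knowledge, sharp results of this kind were previously available only when the threshold reduces to a linear problem.

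## II. Echo Equation for Fixed Points and Critical Modes

### A. Fixed points and Jacobian matrices

We assume that a node receiving a constant input $s\ge0$ has a rest state $X(s)$, continuous in $s$, with $f(X)+sg(X)=0$. For $s>0$ we require $f,g,h$ to be $C^1$ near $X(s)$. We also require $g(X)$, $h'(X)$ and the relaxation rate $r(s)=-f'(X)-sg'(X)$ to be positive. We study fixed points in which every node lies on this branch.

The *response function* is $\phi(s)=h(X(s))$, and its derivative is $\phi'=gh'/r>0$. In terms of outputs $y_i=h(x_i)$ and inputs $s_i$, the fixed points satisfy

$$y_i=\phi(s_i),\qquad s=\kappa Ay.\tag{2}$$

We assume $\phi\ge0$ and $s\phi'(s)\le K\phi(s)$ for a constant $K$. We consider three classes, each with constants $b>0$ and $\alpha$.

- *Runaway:* $\phi$ is convex and $C^1$ on $[0,\infty)$, with $\phi(0)>0$ and $\phi'(0)>0$. As $s\to\infty$, $\phi(s)\sim bs^\alpha$ with $\alpha>1$.
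- *Collapse:* $\phi$ is bounded. As $s\to0$, $\phi(s)\sim bs^\alpha$ with $\alpha\ge1$.
- *Sublinear:* $K<1$. As $s\to\infty$, $\phi(s)\sim bs^\alpha$ with $0<\alpha<1$.

In statements about the Jacobian $J$ we discard components on which $s=0$. Conjugation by $\mathrm{diag}(\sqrt{h'/g})$, as in [4], turns $J$ into

$$\mathrm{diag}(r)^{1/2}\,(B-I)\,\mathrm{diag}(r)^{1/2},\qquad B_{ij}=\kappa A_{ij}\sqrt{\phi'(s_i)\phi'(s_j)}.\tag{3}$$

A fixed point is therefore linearly stable exactly when the largest eigenvalue $\lambda_1(B)$ is below one.

When $\lambda_1(B)=1$, we call a unit vector $v\ge0$ with $Bv=v$ a *critical mode*. The corresponding null vector of $J$ perturbs inputs and outputs so that $\delta s_i\,\delta y_i=v_i^2$. Thus $v_i^2$ measures the participation of node $i$, independently of the choice of variable $x$.

### B. Networks

Let $\Delta=w_1\ge\dots\ge w_N\ge1$ and $W=\sum_iw_i$. We join each pair of distinct nodes independently with probability $w_iw_j/W$, so the degree $d_i$ has mean close to $w_i$. Angle brackets denote the average over the end of a random edge,

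$$\langle u\rangle=\frac1W\sum_jw_ju_j.\tag{4}$$

Our standing assumption is that, for some fixed $\delta>0$,

$$N^\delta\le\Delta\le\sqrt W,\qquad\langle w^\delta\rangle\le1/\delta.\tag{5}$$

The network is thus sparse, with large hubs that respect the structural cutoff. The sequence $w$ is otherwise arbitrary. Limits are taken as $N\to\infty$, and limits of random quantities are in probability.

### C. Tipping points

Heterogeneous mean-field theory replaces (2) by

$$u_i=\phi\big(\kappa w_i\langle u\rangle\big).\tag{6}$$

An isolated star with $\Delta$ leaves instead has a central output $Y$ satisfying

$$Y=\phi\big(\kappa\Delta\,\phi(\kappa Y)\big).\tag{7}$$

In a sparse network, most neighbours of a hub $i$ have no other strong input. The hub raises their output from $\phi(0)$ to $\phi(\kappa u_i)$. This suggests the *echo equation*

$$u_i=\phi(\kappa w_iz_i),\qquad z_i=\langle u\rangle+\phi(\kappa u_i)-\phi(0).\tag{8}$$

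Each of (2), (6), (7) and (8) has a threshold, denoted respectively by $\kappa_c$, $\kappa_{\rm mf}$, $\kappa_{\rm hub}$ and $\kappa_*$. In the runaway class, the threshold is the supremum of the couplings that admit a solution. In the collapse class, it is the infimum of the couplings that admit a nonzero solution. It then marks the loss of the last active state, in which only a small fraction of nodes need be appreciably active.

Put $F(a)=\langle\phi(aw)\rangle$. In the runaway class,

$$\frac1{\kappa_{\rm mf}}=\min_{a>0}\frac{F(a)}a\asymp\langle w^\alpha\rangle^{1/\alpha},\qquad \kappa_{\rm hub}^{1+\alpha}\sim\frac1{b\Delta^\alpha}\max_{t>0}\frac t{\phi(t)^\alpha}.\tag{9}$$

In the collapse class,

$$\frac1{\kappa_{\rm mf}}=\sup_{a>0}\frac{F(a)}a,\qquad \kappa_{\rm hub}^{1+\alpha}\sim\frac1{b\Delta}\inf_{s>0}\frac s{\phi(s)^\alpha}.\tag{10}$$

**Theorem 1.** *Assume (5). In the runaway and collapse classes,*

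$$\kappa_c/\kappa_*\to1.$$

*Moreover,*

$$\max\Big\{\frac1{\kappa_{\rm hub}},\frac1{\kappa_{\rm mf}}\Big\}\le\frac1{\kappa_*}\le(1+o(1))\Big(\frac1{\kappa_{\rm hub}}+\frac1{\kappa_{\rm mf}}\Big).\tag{11}$$

In particular, $\kappa_c\sim\min\{\kappa_{\rm hub},\kappa_{\rm mf}\}$ whenever the ratio of these two thresholds tends to zero or infinity. The echo equation remains exact to leading order in the crossover as well.

The proof, in Appendices A and B, rests on two counting properties of the graph. They give bounds valid for all sub- and supersolutions at once, so the dependence of the fixed point on the graph causes no difficulty.

### D. Critical modes

Let $\alpha>1$. We follow the minimal fixed point in the runaway class and the maximal one in the collapse class. At $\kappa=\kappa_c$ this fixed point exists, is nonzero, and has $\lambda_1(B)=1$ (Lemma 4).

**Theorem 2.** *Assume (5). Let the dynamics be in the runaway or collapse class with $\alpha>1$, and let $v$ be a critical mode at $\kappa_c$. Fix $c>0$.*

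*(a) Hub regime. Suppose $\kappa_{\rm hub}\le N^{-c}\kappa_{\rm mf}$. For each fixed $0<\varepsilon<1$, the set $U=\{i:w_i>(1-\varepsilon)\Delta\}$ satisfies*

$$\sum_{i\in U}v_i^2\to\tfrac12.$$

*Up to $o(1)$, the other half lies on the neighbours of $U$. In particular, if $w_2\le(1-\varepsilon)\Delta$, the mode is localized on a single star.*

*(b) Collective regime. Suppose $\kappa_{\rm mf}\le N^{-c}\kappa_{\rm hub}$. Then, with probability tending to one, $\max_iv_i^2\le N^{-c'}$ for some $c'>0$. In the runaway class all other eigenvalues of $B$ tend to zero, and*

$$\sum_i\bigg|v_i^2-\frac{w_i^{1+\alpha}}{\sum_jw_j^{1+\alpha}}\bigg|\to0.\tag{12}$$

*(c) In the runaway case of (b), suppose also that $r$ is continuous, nondecreasing and unbounded, with $r(0)>0$. For every fixed $0<\vartheta<1$, the rightmost eigenvalue of $J$ at $\kappa=\vartheta\kappa_c$ tends to $-r(0)$.*

The proof is in Appendix C. Part (c) bears on network monitoring. The slowest relaxation rate keeps its uncoupled value until the coupling is within a vanishing fraction of the tipping point. That rate belongs to weakly driven nodes of low degree, although the approaching instability is carried by nodes of high degree.

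### E. Stable dynamics

**Theorem 3.** *Assume (5), let the dynamics be sublinear, and fix $\kappa>0$. There is a unique fixed point that is positive on all non-isolated nodes. It is stable, with*

$$(1-K)\min_ir(s_i)\le-\lambda_{\max}(J)\le\min_ir(s_i).$$

*Put $\Lambda=\langle w^\alpha\rangle\,\Delta^{-\alpha^2/(1+\alpha)}$. For each fixed $\varepsilon>0$, uniformly over nodes with $w_i\ge\varepsilon\Delta$,*

$$s_i\sim(b\kappa)^{1/(1-\alpha)}\times\begin{cases}w_i^{1/(1-\alpha^2)}&\text{if }\Lambda\to0,\\[2pt] \langle w^\alpha\rangle^{1/(1-\alpha)}\,w_i&\text{if }\Lambda\to\infty.\end{cases}\tag{13}$$

*In both cases $\max_js_j=O(s_1)$.*

The second line of (13) is the mean-field law, in which input is proportional to degree. The first line has a larger exponent. The proof is in Appendix D.

## III. Applications

### A. Scale-free networks

Assume (5) and a power law with exponent $\gamma>2$, in the sense that $\langle\mathbf 1\{w\ge k\}\rangle\asymp k^{2-\gamma}$ for $1\le k\le\Delta/2$. Then $\langle w^a\rangle=\Delta^{\max\{a+2-\gamma,\,0\}+o(1)}$ for $a>0$. In the collapse class, taking $a=1/\Delta$ in (10) and using $\phi(s)\le Cs$ gives

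$$c\,\Delta^{1-\alpha}\langle w^\alpha\rangle\le1/\kappa_{\rm mf}\le C\langle w\rangle.$$

Theorem 1 now yields $\kappa_c=\Delta^{-\zeta+o(1)}$, where

$$\zeta_{\rm runaway}=\max\Big\{\frac\alpha{1+\alpha},\,1-\frac{\gamma-2}\alpha\Big\},\qquad\zeta_{\rm collapse}=\max\Big\{\frac1{1+\alpha},\,3-\gamma\Big\}.$$

Both maxima change branch at

$$\gamma_c=2+\frac\alpha{1+\alpha}.\tag{14}$$

The two cases of Theorem 3 meet at the same value. In all three classes the echo dominates for $\gamma>\gamma_c$ and the mean field dominates for $\gamma<\gamma_c$. The linear value $5/2$ is one point on a boundary that sweeps the whole interval $(2,3)$.

The hub regime also gives a fluctuation law. Take independent weights with $P(w>k)=k^{1-\gamma}$ for $k\ge1$, where $\gamma>3$. With probability tending to one, (5) holds and $\langle w^\alpha\rangle\le C\Delta^{\alpha-1}$ for $\alpha>1$. Runaway dynamics are therefore in the hub regime.

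The variable $N\Delta^{1-\gamma}$ converges in law to a standard exponential. By (9), $\kappa_cN^{\alpha/[(1+\alpha)(\gamma-1)]}$ converges to a Weibull law of shape $(1+\alpha)(\gamma-1)/\alpha$. The tipping point does not self-average.

### B. Dynamic Jacobian Ensemble

The ensemble of [3,4] has entries $J_{ii}\propto-d_i^\mu$ and $J_{ij}\propto A_{ij}d_i^\nu d_j^\rho$. These follow from substituting $s_i\propto d_i$ into the large-input power laws of $r$, $g$ and $h'$. For sublinear dynamics with $\gamma>\gamma_c$, Theorem 3 shows that the factors belonging to the largest hubs instead have exponents

$$(\mu,\nu,\rho)/(1-\alpha^2).$$

An example is the population model $\dot x_i=-x_i^p+\kappa\sum_jA_{ij}x_j^a$ with $0<a<p$ [2,7]. Here $\phi(s)=s^{a/p}$ and $r(s)=ps^{1-1/p}$. For $\gamma>\gamma_c$ the largest hubs have

$$x_i\asymp d_i^{\,p/(p^2-a^2)},$$

in place of the mean-field law $d_i^{1/p}$. For $p=2$ and $a=1$, the exponent is $2/3$ rather than $1/2$ whenever $\gamma>7/3$. For $p<1$ the hubs are the slowest nodes, and for $\gamma>\gamma_c$ we obtain $\lambda_{\max}(J)\asymp-\Delta^{-p(1-p)/(p^2-a^2)}$.

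### C. Mutualistic dynamics

Consider $\dot x_i=x_i(1-x_i^\theta+\kappa\sum_jA_{ij}x_j)$ with $0<\theta<1$. This is in the runaway class, with $\phi(s)=(1+s)^{1/\theta}$ and $r(s)=\theta(1+s)$. The rate satisfies the hypothesis of Theorem 2(c). For $\theta=1/2$,

$$\kappa_{\rm hub}\sim\Big(\frac{27}{256\,\Delta^2}\Big)^{1/3},\qquad\frac1{\kappa_{\rm mf}}=2\langle w\rangle+2\langle w^2\rangle^{1/2},\qquad\gamma_c=\frac83.$$

For $\gamma>4$, mean-field theory predicts a threshold bounded away from zero, whereas the true threshold vanishes as $\Delta^{-2/3}$. The one-dimensional reduction of [5] gives $1/(4\langle w\rangle)$, which is too large by a power of $\Delta$ for every $\gamma>2$.

### D. Epidemic and regulatory dynamics

The SIS model has $\phi(s)=s/(1+s)$, which is in the collapse class with $\alpha=1$. Here $\kappa_{\rm hub}\sim\Delta^{-1/2}$ and $\kappa_{\rm mf}=1/\langle w\rangle$. Since $\kappa_c=1/\lambda_1(A)$, Theorem 1 agrees with [8].

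The regulatory model $\dot x_i=-x_i+\kappa\sum_jA_{ij}x_j^2/(1+x_j^2)$ is in the collapse class with $\alpha=2$. For $\gamma>8/3$ its last active state is lost at the largest hubs, at $\kappa_c\sim(16/(3\sqrt3\,\Delta))^{1/3}$. For $\gamma<8/3$ it is lost through a delocalized mode, at $\kappa_c=\Delta^{\gamma-3+o(1)}$.

## IV. Conclusion

For the dynamics and networks studied here, one additional term makes the mean-field prediction of the tipping point asymptotically exact. The competition between this term and the mean field decides where instability begins, and its outcome depends on the nonlinearity as well as the degrees. Where the echo dominates, the fixed point must be corrected before its Jacobian is analysed.

The results are asymptotic, and we have not estimated rates of convergence. They do not cover inhibitory interactions, bounded degrees, preferential attachment, or hubs above the structural cutoff. When many hubs have nearly maximal degree, Theorem 2(a) does not say how the mode is divided among them. These are natural directions for further work.

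## Appendix A: Comparison with the echo equation

Constants $c,C>0$ do not depend on $N$ and may change from line to line. We take $N$ large. Error terms are uniform over the nodes and couplings considered. Products, powers and inequalities of vectors are entrywise.

Equations (2) and (6)–(8) have the form $u=\mathcal F(u)$, with $\mathcal F$ continuous and nondecreasing in $u$ and $\kappa$. Call $u\ge0$ a *subsolution* if $u\le\mathcal F(u)$, and a *supersolution* if $u\ge\mathcal F(u)$.

The iterates of $\mathcal F$ from zero are increasing subsolutions and lie below every supersolution. If bounded, they converge to the minimal solution. In the collapse class, the iterates from the constant $\sup\phi$ are decreasing supersolutions. They lie above every subsolution and converge to the maximal solution.

Call $u\ge0$ *ordered* if $u_i$ is a nondecreasing function of $w_i$. The iterates of (8) from a constant are ordered. Set

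$$L=(\log N)^2,\qquad D=e^{\sqrt{\log N}},\qquad\varrho=D^{-\delta^2/2}.$$

Then $D=N^{o(1)}$, and $\varrho L^C\to0$ for every $C$.

A node is *heavy* if $w_i>D$, and *light* otherwise. Let $H$ be the set of heavy nodes, and write $\langle u\rangle_H=\langle u\mathbf 1_H\rangle$, with the same notation for other sets. By (5), $\langle1\rangle_H\le D^{-\delta}/\delta\le\varrho$. A neighbour of a heavy node $i$ is *private* if it is light and $i$ is its only heavy neighbour.

**Lemma 1.** *With probability tending to one, every heavy node $i$ has at most $\varrho w_i$ neighbours that are not private, and every node $i$ and ordered vector $u$ satisfy*

$$|(Au)_i-w_i\langle u\rangle|\le L^{-1/4}w_i\langle u\rangle+Lu_1.\tag{A1}$$

*Proof.* First let $u=\mathbf 1\{w\ge k\}$. Then $(Au)_i$ is a sum of independent indicators, with mean within one of $m=w_i\langle u\rangle$. Bernstein's inequality and a union bound over at most $N^2$ choices bound all deviations by $C\sqrt{m\log N}+C\log N\le L^{-1/4}m+L$. Every ordered vector is a nonnegative combination of these indicators with total coefficient $u_1$. This proves (A1).

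By (A1), a heavy node $i$ has at most $CD^{-\delta}w_i+L$ heavy neighbours. For light $j$, consider the event that $j$ is adjacent to $i$ and to another heavy node. These events are independent. Their probabilities sum to at most

$$w_i\big\langle\min\{1,w\langle1\rangle_H\}\big\rangle\le w_i\langle w^\delta\rangle\langle1\rangle_H^\delta\le CD^{-\delta^2}w_i.$$

Bernstein's inequality bounds their number by $CD^{-\delta^2}w_i+L$, simultaneously for all heavy $i$. Since $L\le w_iL/D$, the total is at most $\varrho w_i$. ∎

We work on this event from now on. In particular, $d_i\le2w_i+L$ for all nodes, and $d_i\sim w_i$ on $H$.

Given $Y>0$, write $\ell=\phi(\kappa Y)$. Call $Y$ *admissible* if $\ell\le N^{-c}Y$. We additionally require $\kappa Y\le1$ in the collapse class and $\kappa Y\ge N^c$ in the sublinear class.

The bound on $s\phi'$ gives $\phi(ks)\le k^K\phi(s)$ for $k\ge1$. For admissible $Y$, $0\le s\le\kappa Y$ and $\epsilon=o(1)$, it follows that

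$$\phi(s+\epsilon\kappa Y)\le\phi(s)+o(\ell).\tag{A2}$$

Indeed, if $s\ge\sqrt\epsilon\,\kappa Y$, the left side is at most $(1+\sqrt\epsilon)^K\phi(s)$. Otherwise the increment is at most $\phi(2\sqrt\epsilon\,\kappa Y)-\phi(0)$. This is $o(\ell)$ by convexity in the runaway class, and by the power law in the other two classes.

**Lemma 2.** *Let $u$ be ordered with $u_1\le Y$.*

*(i) If $y$ is a supersolution of (2) and $y\ge u$ on $H$, then for $i\in H$,*

$$(Ay)_i\ge(1-o(1))\,w_i\big[\langle u\rangle_H+\phi(\kappa y_i)\big]-LY.\tag{A3}$$

*(ii) Let $Y$ be admissible. Let $y$ be a subsolution of (2), with $y\le Y$ everywhere and $y\le u$ on $H$. Then light nodes have $(Ay)_j\le3LY$, and private neighbours of $i$ have $(Ay)_j=y_i+o(Y)$. For $i\in H$,*

$$(Ay)_i\le(1+o(1))\,w_i\big[\langle u\rangle_H+\phi(\kappa y_i)+o(\ell)\big]+LY.\tag{A4}$$

*Proof.* In both parts, (A1) applied to $u\mathbf 1_H$ bounds the contribution of heavy neighbours. For (i), each of the $(1-o(1))w_i$ light neighbours has output at least $\phi(\kappa y_i)$.

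For (ii), fix a small $\eta>0$. A node with $w_k\le N^\eta$ has

$$y_k\le\phi(\kappa d_kY)\le(3N^\eta)^K\ell\le N^{-c/2}Y.$$

A light node has at most $3D$ neighbours, so neighbours of this kind contribute $o(Y)$ in total. By (A1) and (5), it has at most $2L$ neighbours of weight above $N^\eta$. This proves both assertions about $(Ay)_j$.

Light nodes therefore have output at most $(3L)^K\ell$. By (A2), private neighbours of $i$ have output at most $\phi(\kappa y_i)+o(\ell)$. The other light neighbours contribute at most $\varrho w_i(3L)^K\ell=o(w_i\ell)$. Summing gives (A4). ∎

Fix a sequence $\epsilon\to0$ that decays sufficiently slowly. A *profile at level $Y$* is an ordered vector $u$ supported on $H$, with $u_1=Y$ and all nonzero entries above $\phi(L^2\kappa Y)$, such that

$$u_i\le\phi\Big((1+\epsilon)\kappa w_i\big[\langle u\rangle+\phi(\kappa u_i)+\epsilon\ell\big]\Big).\tag{A5}$$

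**Lemma 3.** *If $y$ is a fixed point and $Y=\max_iy_i$ is admissible, there is a profile $u$ at level $Y$ such that, for $i\in H$,*

$$s_i\le(1+\epsilon)\kappa w_i\big[\langle u\rangle+\phi(\kappa y_i)+\epsilon\ell\big]+L\kappa Y.\tag{A6}$$

*Proof.* Put $\bar u_i=\max\{y_j:j\in H,\ w_j\le w_i\}$ on $H$, and $\bar u_i=0$ elsewhere. By Lemma 2(ii), light nodes have output $o(Y)$, so $\bar u_1=Y$.

Obtain $u$ by setting to zero the entries of $\bar u$ that are at most $\phi(L^2\kappa Y)$. This cutoff is at most $L^{2K}\ell<Y$. Hence $u_1=Y$, and the average decreases by at most $\varrho L^{2K}\ell=o(\ell)$. Now (A4) gives (A6), with room to spare in $\epsilon$.

Apply this bound at the node attaining the maximum that defines $u_i$. If $u_i>0$, that node has input above $L^2\kappa Y$. The last term of (A6) is then a relative error of at most $1/L$, and (A5) follows. ∎

## Appendix B: Tipping points

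### 1. The deterministic thresholds

A solution of (6) has the form $u=\phi(aw)$ with $a=\kappa F(a)$. This gives the formulas for $\kappa_{\rm mf}$. In the runaway class $F(a)\asymp1+a^\alpha\langle w^\alpha\rangle$, which gives the order stated in (9).

For runaway, write (7) as $t=\kappa\phi(\kappa\Delta\phi(t))$. When $\kappa\asymp\Delta^{-\alpha/(1+\alpha)}$, the outer argument diverges uniformly in $t$. For collapse, write (7) as $s=\kappa\Delta\phi(\kappa\phi(s))$. As $\kappa\to0$, the outer argument vanishes uniformly in $s$. Replacing the outer $\phi$ by its power law gives the formulas for $\kappa_{\rm hub}$.

*Proof of (11) for collapse.* A solution of (6) is a subsolution of (8). So is a solution of (7) placed at node 1. This gives the first inequality.

Conversely, let $u\ne0$ be the maximal solution of (8), with $m=\langle u\rangle$ and $\ell=\phi(\kappa u_1)$. Then $u$ is a subsolution of (6) at coupling $\kappa(m+\ell)/m$. Also, $u_1$ is a subsolution of (7) at coupling $\kappa(m+\ell)/\ell$. Adding the reciprocals gives $1/\kappa\le1/\kappa_{\rm mf}+1/\kappa_{\rm hub}$.

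*Proof of (11) for runaway.* A solution of (8) gives supersolutions of (6) and (7), which proves the first inequality.

For the second, let $G(a)=\phi(\kappa_{\rm hub}\phi(\Delta a))$. By superlinearity both thresholds are attained. Hence there are $a_1,a_2>0$ with $F(a_1)=a_1/\kappa_{\rm mf}$ and $G(a_2)=a_2/\kappa_{\rm hub}$. Put $a=\min\{a_1,a_2\}$. Convexity gives

$$F(a)-F(0)\le a/\kappa_{\rm mf},\qquad G(a)-G(0)\le a/\kappa_{\rm hub}.$$

One of these holds without the subtracted term, because $a$ equals $a_1$ or $a_2$. Since $F(0)=\phi(0)$ and $G(0)=(1+o(1))\phi(0)$, we obtain $F(a)+G(a)-\phi(0)\le a/\kappa$ for a coupling $\kappa\le\kappa_{\rm hub}$ whose reciprocal is the right side of (11). Then $\phi(aw)$ is a supersolution of (8). ∎

### 2. Proof of Theorem 1 for collapse

It suffices to consider $\kappa\le2\kappa_{\rm hub}$. Every $0<Y\le\sup\phi$ is then admissible, because $\phi(s)\le Cs$. We show that a profile exists whenever $\kappa>\min\{\kappa_c,\kappa_*\}$. We then show that a profile forces $\max\{\kappa_c,\kappa_*\}\le(1+o(1))\kappa$.

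If $\kappa>\kappa_c$, Lemma 3 provides a profile. If $\kappa>\kappa_*$, let $u$ be the maximal solution of (8), and put $Y=u_1$. Since $\langle u\rangle\le Y$ and $\ell\le Y$, we have $u_j\le(2w_j)^K\ell$. Splitting the average at $w_j=N^\eta$, with $\eta$ small, gives $\langle u\rangle\le N^{-c}Y$.

For a light node, the argument of $\phi$ in (8) is therefore at most $\kappa D(\langle u\rangle+\ell)=o(\kappa Y)$. By (A2), its output is $o(\ell)$. Setting to zero all entries at most $\phi(L^2\kappa Y)$ lowers $\langle u\rangle$ by $o(\ell)$ and leaves a profile.

Now let $u$ be any profile. Suppose first that $\langle u\rangle<\sqrt\epsilon\,\ell$. Then (A5) at node 1 gives

$$Y\le\phi\big(\kappa'\min\{\Delta,d_1\}\,\phi(\kappa Y)\big)$$

for some $\kappa'=(1+o(1))\kappa\ge\kappa$. Thus $Y$ is a subsolution of (7) at $\kappa'$. The vector equal to $Y$ at node 1, to $\phi(\kappa Y)$ at its neighbours and to zero elsewhere is a subsolution of (2). Both $\kappa_*$ and $\kappa_c$ are at most $\kappa'$.

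Otherwise, the term $\epsilon\ell$ can be absorbed into $\langle u\rangle$. This gives

$$u_i\le\phi(\sigma_i),\qquad\sigma_i=(1+o(1))\kappa w_i\big[\langle u\rangle+\phi(\kappa u_i)\big].$$

Hence $\kappa_*\le(1+o(1))\kappa$. Moreover, $\sigma_i\ge L^2\kappa Y$ on the support of $u$. By (A3), there is $\kappa'=(1+o(1))\kappa$ such that every supersolution $y\ge u$ of (2) at $\kappa'$ has $\kappa'(Ay)_i\ge\sigma_i$ on that support. The iterates from $\sup\phi$ therefore remain above $u$, so $\kappa_c\le\kappa'$. ∎

### 3. The fixed point at threshold

The runaway part of the next lemma is the classical argument for convex nonlinear eigenvalue problems [14].

**Lemma 4.** *Consider any graph with at least one edge. In the runaway class, the minimal fixed point exists and is continuous and nondecreasing for $0<\kappa\le\kappa_c$. It has $\lambda_1(B)<1$ below $\kappa_c$ and $\lambda_1(B)=1$ at $\kappa_c$. In the collapse class with $\alpha>1$, the maximal fixed point at $\kappa_c$ is nonzero and has $\lambda_1(B)=1$.*

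*Proof.* For runaway, every non-isolated node satisfies $s_i\ge\kappa\phi(\kappa\phi(s_i))$. Hence $\kappa_c<\infty$, and the minimal fixed points stay bounded as $\kappa\uparrow\kappa_c$. Their monotone limit is a fixed point.

If $s,s'$ are the minimal inputs at $\kappa<\kappa'$, convexity gives

$$s'-s>\kappa A\big(\phi'(s)(s'-s)\big)$$

on non-isolated nodes. Perron–Frobenius theory then gives $\lambda_1(B)<1$ at $\kappa$. Minimality gives continuity from the left. Together with the implicit function theorem, it also gives continuity from the right. Thus $\lambda_1(B)\le1$ at $\kappa_c$, and strict inequality would extend the branch beyond $\kappa_c$.

For collapse, a nonzero fixed point has maximum $Y\le C(\kappa NY)^\alpha$. The maximal fixed points therefore have a nonzero limit as $\kappa\downarrow\kappa_c$. If $\lambda_1(B)>1$ at the maximal fixed point, a small step along a Perron vector would give a larger subsolution. If $\lambda_1(B)<1$, the implicit function theorem would continue the solution below $\kappa_c$. ∎

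### 4. Proof of Theorem 1 for runaway

All couplings in this subsection lie in $[\kappa_*/4,4\kappa_*]$. Put

$$\tau=\kappa_*^{1+\alpha}\Delta^\alpha,\qquad q=\kappa_*^\alpha\langle w^\alpha\rangle,\qquad T=\{i:\kappa_*w_i\ge L^2\}.$$

By (9) and (11), $\max\{\tau,q\}\asymp1$ and $\kappa_*\le N^{-c}$. Since $\langle w^\alpha\rangle\le C\Delta^{\alpha-\delta}$, we also have $\kappa_*\Delta\ge N^c$. Thus $1\in T\subset H$, and levels $Y\asymp1/\kappa$ are admissible. Convexity gives $\phi'(s)\sim\alpha bs^{\alpha-1}$, so $\phi\asymp(1+s)^\alpha$ and $\phi'\asymp(1+s)^{\alpha-1}$.

We use two preliminary facts. First, if $\phi(0)\le u\le\phi(Z\kappa w)$ for a constant $Z$, then $\kappa u\le C_Z\tau$ and

$$\langle u\rangle-\phi(0)=\langle u\rangle_H+o(1)=\langle u\rangle_T+o(1).\tag{B1}$$

This holds because light nodes have $u_j=\phi(0)+o(1)$, while $H\setminus T$ contributes at most $C_Z\varrho L^{2\alpha}$.

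Second, if $q\asymp1$, there is a constant $C_*$ such that the minimal fixed point obeys

$$s\ge z\kappa w\ \text{ on }T\quad\Longrightarrow\quad z\le C_*.\tag{B2}$$

To see this, put $\psi=(\kappa_*w)^\alpha\mathbf 1_T$. Then $\langle\psi\rangle=q-o(1)$ and $\psi_1=\tau/\kappa_*$, so (A1) gives $A\psi\ge qw/2$ on $T$. Consequently,

$$\kappa A\big(\phi'(s)\,w\mathbf 1_T\big)\ge cz^{\alpha-1}A\psi\ge cz^{\alpha-1}w\mathbf 1_T.$$

Hence $cz^{\alpha-1}\le\lambda_1(B)\le1$.

*Existence below $\kappa_*$.* Fix $0<\varepsilon\le1/2$. Set $\kappa'=(1-\varepsilon)\kappa_*$ and $\kappa=(1-\varepsilon)\kappa'$. Let $(u,z)$ be the minimal solution of (8) at $\kappa'$, and put $m=\langle u\rangle$. We first show that $z$ is bounded by a constant $Z_0$.

From $z_1\ge\phi(\kappa'u_1)$ and $z_i\ge m$ we obtain

$$z_1\ge c\tau^\alpha z_1^{\alpha^2},\qquad m\ge cqm^\alpha.\tag{B3}$$

If $\tau$ exceeds a small constant, the first inequality bounds $z$. Otherwise $q\asymp1$, and the second bounds $m$. For small enough $\tau$, the vector $\min\{u,\phi(2\kappa'mw)\}$ has echo term at most $\phi(0)\le m$, so it is a supersolution. Minimality gives $z\le2m$.

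Now put $\bar u=\max\{u,\phi(L^3)\}$, and let $y\le\bar u$ be a subsolution of (2) at $\kappa$. Apply Lemma 2(ii) with $Y=C/\kappa$, and use (B1). Light nodes have input at most $CL$. Heavy nodes have input at most

$$(1+o(1))\kappa w_iz_i+CL\le\max\{\kappa'w_iz_i,L^3\}.$$

Thus the iterates from zero remain below $\bar u$. The minimal fixed point exists and satisfies

$$s_i\le2Z_0\kappa w_i+L^3.\tag{B4}$$

*Nonexistence above $\kappa_*$.* Set $\kappa'=(1+\varepsilon)\kappa_*$ and $\kappa=(1+\varepsilon)\kappa'$. Suppose that the minimal fixed point $y$ exists at $\kappa$. Passing to a subsequence, we may assume that $\tau$ either tends to zero or is bounded below.

Iterate (8) at $\kappa'$, writing $u^{(k)}=\phi(\kappa'wz^{(k)})$ and starting from $z^{(0)}=0$. The iterates are ordered, increasing and unbounded. Fix a large constant $Z$, and let $n$ be the first index with $z_1^{(n)}>Z$.

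Suppose that $y\ge u^{(k)}$ on $T$ for some $k<n$, as holds for $k=0$. Apply (A3) to $u^{(k)}\mathbf 1_T$ and use (B1). Since $z^{(k+1)}\ge\phi(0)$, for $i\in T$ we get

$$s_i\ge(1-o(1))\kappa w_iz_i^{(k+1)}-C_ZL\ge\kappa'w_iz_i^{(k+1)}.$$

By induction, $s\ge\kappa'wz^{(n)}$ on $T$.

If $\tau$ is bounded below, the inequality $s_1\ge\kappa d_1\phi(\kappa y_1)$ bounds $s_1/(\kappa\Delta)$ by a constant, as in (B3). This is a contradiction for large $Z$.

If $\tau\to0$, the echo term in $z^{(n)}$ is $o(1)$. Hence $z_i^{(n)}\ge Z-1$ for every $i$. Now $q\asymp1$, so large $Z$ contradicts (B2).

We have shown that $(1-\varepsilon)^2\le\kappa_c/\kappa_*\le(1+\varepsilon)^2$ for large $N$. ∎

## Appendix C: Critical modes

For runaway dynamics we need an upper bound on the fixed point all the way to $\kappa_c$. Consider the bound

$$s_i\le Z\kappa w_i+2L^3\quad\text{for all }i.\tag{C1}$$

In each regime we will show that (C1) implies $s_i\le C_1\kappa w_i+L^2$, where $C_1$ does not depend on $Z$. Choose $Z>\max\{C_1,2Z_0\}$. By (B4), the bound (C1) holds at $\kappa_*/4$. It can never become an equality, so by continuity it holds throughout $[\kappa_*/4,\kappa_c]$.

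### 1. Hub regime

For a heavy node $i$, define

$$\chi_i=\kappa^2\phi'(s_i)\sum_{j\text{ private to }i}\phi'(s_j).$$

Keep only the entries of $B$ on edges from $i$ to its private neighbours. The resulting star has extreme eigenvalues $\pm\sqrt{\chi_i}$, and all its other eigenvalues are zero. Also, $\chi_i\le\lambda_1(B)^2\le1$.

Set $t=1$ for runaway and $t=\kappa$ for collapse, and put $\hat s_i=t+\kappa t^\alpha w_i$. We first prove that, at $\kappa=\kappa_c\sim\kappa_{\rm hub}$,

$$s\le CL\hat s,\qquad\chi_i\le1-c_\varepsilon\quad\text{for }i\in H\setminus U.\tag{C2}$$

*Runaway.* Here $q\le N^{-c}$. Assume (C1), and apply Lemma 2(ii) with $u=\phi(Z\kappa w+2L^3)$ and $Y=C_Z/\kappa$. Then $\langle u\rangle_H=o(1)$. Write $t_i=\kappa y_i\le C_Z$.

Light nodes have $s_j\le C_ZL$, and private neighbours of $i$ have $s_j=t_i+o(1)$. Heavy nodes satisfy

$$\kappa d_i\phi(t_i)\le s_i\le(1+o(1))\kappa w_i\phi(t_i)+C_ZL.$$

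On $H\setminus T$, both $t_i$ and $\chi_i$ are at most $\kappa L^C=o(1)$. On $T$ we obtain

$$\chi_i\sim\frac{\alpha t_i\phi'(t_i)}{\phi(t_i)},\qquad\frac{t_i}{\phi(t_i)^\alpha}\sim b\kappa^{1+\alpha}w_i^\alpha.\tag{C3}$$

Since $\phi^\alpha$ is strictly convex, $x/\phi(x)^\alpha$ increases to a unique maximum at some $t_*$ and then decreases. The quantity $\alpha x\phi'(x)/\phi(x)$ is below one for $x<t_*$ and above one for $x>t_*$. Thus $\chi_i\le1$ forces $t_i\le t_*+o(1)$.

It follows that $s_i\le2\phi(t_*)\kappa w_i+C_ZL$, which is the required improvement of (C1). At $\kappa_c$, equations (9) and (C3) keep $t_i$ a fixed distance below $t_*$ for $i\in T\setminus U$. This proves (C2).

*Collapse.* Take the profile from Lemma 3. By (A5) and (10),

$$\langle u\rangle\le F\big(2\kappa(\langle u\rangle+2\ell)\big)\le\frac{2\kappa}{\kappa_{\rm mf}}(\langle u\rangle+2\ell).$$

Thus $\langle u\rangle=o(\ell)$. Since $\ell\le C\kappa^\alpha$, (A6) and Lemma 2(ii) give $s\le CL\hat s$.

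For $i\in H\setminus U$, equations (A6) and (10) give

$$s_i\le(1+o(1))\,b\kappa^{1+\alpha}w_i\,\phi(s_i)^\alpha+o(1)\le(1-\varepsilon/2)s_i+o(1).$$

So $s_i=o(1)$, and $\phi'(s_i)=o(1)$ because $\alpha>1$. Private neighbours have $\phi'(s_j)\le C\kappa^{\alpha-1}$. Hence $\chi_i\le C\kappa^{1+\alpha}\Delta\,\phi'(s_i)=o(1)$, which proves (C2).

*Reduction to stars.* We separate $B$ into disjoint stars and a small remainder, a strategy familiar from the linear theory [8,15]. Let $V=\{i:w_i\ge\Delta/D\}$. Let $B_\star$ keep only the edges from nodes of $V$ to their private neighbours.

Put $\hat y=\hat s^\alpha$. In both classes,

$$\kappa t^\alpha\le N^{-c}t,\qquad\hat s_1\ge N^ct,\qquad\kappa\hat y_1\le Ct,\qquad\langle\hat y\rangle_H\le C\varrho t^\alpha,$$

and $\hat y\le Ct^\alpha$ on light nodes. For runaway, the last displayed bound follows from $q\le N^{-c}$. For collapse, it follows from

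$$\langle(\kappa^{1+\alpha}w)^\alpha\rangle\le CF(\kappa^{1+\alpha})\le C\kappa^{1+\alpha}/\kappa_{\rm mf}.$$

Define $a_{ij}=\kappa A_{ij}\phi'(s_i)\hat y_j/\hat y_i$, so that $B_{ij}^2=a_{ij}a_{ji}$. By (C2),

$$a_{ij}\le CL^{\alpha-1}\kappa A_{ij}\hat y_j/\hat s_i.$$

By (A1), every row sum of $(a_{ij})$ is at most $CL^\alpha$.

Orient the edges omitted from $B_\star$ as follows. An edge meeting $V$ points away from an endpoint in $V$. Every other edge points toward an endpoint of greater or equal weight. We claim that

$$\kappa\sum_{j:\,i\to j}\hat y_j\le C\varrho\hat s_i\quad\text{for all }i.\tag{C4}$$

If $i\in V$, its targets are not private. Lemma 1 bounds the sum by $C\varrho\kappa t^\alpha w_i+CLt$. This suffices because $\hat s_i\ge N^ct/D$.

If $i\notin V$, its targets lie outside $V$, where $\hat y\le C\hat y_1/D$. Apply (A1) to $\hat y$ capped at this value. If $i$ is heavy, so are its targets, and the sum is at most $2\kappa w_i\langle\hat y\rangle_H+CLt/D$. If $i$ is light, the sum is at most $C\kappa Dt^\alpha+CLt/D$. Both bounds give (C4).

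For any unit vector $x$, the Cauchy–Schwarz inequality now yields

$$|x^T(B-B_\star)x|\le2\Big(\sum_{i\to j}a_{ij}x_i^2\Big)^{1/2}\Big(\sum_{i\to j}a_{ji}x_j^2\Big)^{1/2}\le CL^\alpha\sqrt\varrho=o(1).$$

Thus $\|B_\star v-v\|=o(1)$. By (C2), $v$ is within $o(1)$ of the span of the positive eigenvectors of the stars centred in $U$. These stars are disjoint, and each such eigenvector has half its squared norm at the centre. This proves Theorem 2(a). ∎

### 2. Collective regime

In both classes, $Bv=v$ implies

$$v_i^2\le(B^2)_{ii}=\kappa^2\phi'(s_i)\sum_jA_{ij}\phi'(s_j).\tag{C5}$$

*Collapse.* The bounds $\phi'\le K\phi/s$ and $\phi\le C\min\{1,s^\alpha\}$ give $\phi'\le C\phi^{1-1/\alpha}$ and $\phi'(s)s^{1-1/\alpha}\le C$. By Hölder's inequality,

$$v_i^2\le C\kappa^2\phi'(s_i)\,d_i^{1/\alpha}(s_i/\kappa)^{1-1/\alpha}\le C(\kappa^{1+\alpha}\Delta)^{1/\alpha}\le N^{-c}.$$

*Runaway.* Here $\tau\le N^{-c}$ and $q\asymp1$. Define

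$$\hat s=1+\kappa_*w,\qquad\beta=\mathrm{diag}\big(\hat s^{(\alpha-1)/2}\big),\qquad P=ww^T/W,$$

$$M=\kappa\beta A\beta,\qquad\bar M=\kappa\beta P\beta,\qquad E=M-\bar M.$$

We have $\langle\hat s^\alpha\rangle\le C$, $\kappa\hat s_1^\alpha\le N^{-c}$ and $\|\kappa\beta w\|\le C\sqrt{\kappa W}$.

We use the matrix Bernstein inequality [16, Theorem 1.4]. For independent centred symmetric $N\times N$ matrices with $\|X_k\|\le a$ and $\|\sum_k\mathbb EX_k^2\|\le\sigma^2$, it states that

$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\sigma^2+2ax/3}\Big).$$

Apply it at $\kappa=\kappa_*$, with one summand for each pair of nodes. Both $a$ and $\sigma^2$ are at most $C\kappa\hat s_1^\alpha$, as are the diagonal entries of $\bar M$. Also, $\mathbb E\|\beta(d-w)\|^2\le CW$. Since $E$ is proportional to $\kappa$, with probability tending to one we have, for all couplings under consideration,

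$$\|E\|\le N^{-c},\qquad\|\beta(d-w)\|\le L\sqrt W.\tag{C6}$$

Assume (C1). Lemma 2(ii), with $u=\phi(Z\kappa w+2L^3)$ and $Y=1/(\kappa L^2)$, gives $s\le C_Z\hat s$. It also gives $s_j\le3/L$ on light nodes. Put $m=\langle y\rangle$, so that $\phi(0)\le m\le C_Z$, and define

$$\xi=\beta(s-\kappa mw)=\kappa\phi(0)\beta(d-w)+E\beta^{-1}(y-\phi(0)).$$

Since $0\le y-\phi(0)\le C_Z\beta^2s$, (C6) yields

$$\|\xi\|\le C\kappa L\sqrt W+C_ZN^{-c}\big(\|\xi\|+\sqrt{\kappa W}\big).$$

Hence $\|\xi\|=o(\sqrt{\kappa W})$.

We upgrade this to an entrywise bound. Let $u=\phi(\kappa mw)$, $\omega=\beta\hat s$ and $S=M+\bar M$. By (A1), $\kappa|(A-P)u|=o(1)\hat s$ and $S\omega\le C\omega$. Also $|y-u|\le C_Z\beta|\xi|$. Since $\xi=\kappa\beta(A-P)y$, it follows that $|\xi|\le o(1)\omega+C_ZS|\xi|$. Iterating a fixed number $k$ of times gives

$$|\xi|\le o(1)\omega+C_Z^kS^k|\xi|,\qquad S^k=E^k+2\sum_{j<k}S^j\bar ME^{k-1-j}.$$

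Every vector $x$ satisfies $|\bar Mx|\le C\omega\|x\|/\sqrt{\kappa W}$. Each term of the sum therefore contributes $o(1)\omega$. Since $W\le N^2$, a large fixed $k$ gives $\|E^k|\xi|\|=o(1)$. As $\omega\ge1$, we conclude that

$$s_i=\kappa mw_i+o(\hat s_i)\quad\text{uniformly in }i.\tag{C7}$$

By (B2), $m\le C_*+o(1)$. This improves (C1) as required, so (C7) holds at $\kappa_c$.

At $\kappa_c$, (C5) and (A1) give

$$v_i^2\le C\kappa^2\hat s_1^{\alpha-1}\big(\Delta+L\hat s_1^{\alpha-1}\big)\le N^{-c}.$$

Since $\phi'(s)\le C\hat s^{\alpha-1}$, (C6) also gives

$$\|B-pp^T\|=o(1),\qquad p_i=w_i\sqrt{\kappa\phi'(s_i)/W}.\tag{C8}$$

As $\lambda_1(B)=1$, we have $\|p\|\to1$ and $\|v-p\|\to0$, and the other eigenvalues tend to zero.

The squared norm of $p$ outside $T$ is at most $C\kappa D+C\varrho L^{2\alpha}=o(1)$. The normalized weights $w_i^{1+\alpha}$ also have mass $o(1)$ there, since $q\asymp1$. On $T$, (C7) gives

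$$p_i^2\sim\alpha bm^{\alpha-1}\kappa^\alpha w_i^{1+\alpha}/W.$$

This proves (12) and completes Theorem 2(b).

*Proof of Theorem 2(c).* Let $r_i$ be the relaxation rates at $\vartheta\kappa_c$. Fix $0<\lambda<r(0)$, and put $\Gamma=\mathrm{diag}\sqrt{r_i/(r_i-\lambda)}$. These diagonal entries are bounded. They tend to one on $T$, where $s_i\ge\vartheta\kappa_cd_i\phi(0)\to\infty$.

By monotonicity and convexity, $B(\vartheta\kappa_c)\le\vartheta B(\kappa_c)$ entrywise. Hence (C8) gives

$$\|\Gamma B(\vartheta\kappa_c)\Gamma\|\le\vartheta\|\Gamma p\|^2+o(1)=\vartheta+o(1)<1.$$

By (3), $\lambda_{\max}(J)<-\lambda$. Conversely, a light neighbour of node 1 has input $o(1)$. Its diagonal entry in (3) gives $\lambda_{\max}(J)\ge-r(0)-o(1)$. ∎

## Appendix D: Sublinear dynamics

On non-isolated nodes, the map $\log y\mapsto\log\phi(\kappa Ay)$ contracts the supremum norm by the factor $K$. This gives a unique positive fixed point, which dominates every subsolution. The inequality $\phi'(s)\kappa Ay\le Ky$ gives $\|B\|\le K$. The bounds on $\lambda_{\max}(J)$ follow from (3) and its diagonal entries.

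Every node satisfies $s_i\ge\kappa d_i\phi(\kappa\phi(s_i))$, and $\phi(\kappa\phi(s))/s$ is decreasing. For $w_i\ge\varepsilon\Delta$, it follows that $s_i\to\infty$ and

$$s_i\ge(1-o(1))(b\kappa)^{1/(1-\alpha)}w_i^{1/(1-\alpha^2)}.\tag{D1}$$

In particular, $Y=\max_iy_i$ is admissible. Take the profile $u$ of Lemma 3, and put

$$m=\langle u\rangle,\qquad m_0=\big(b\kappa^\alpha\langle w^\alpha\rangle\big)^{1/(1-\alpha)},\qquad\ell_0=\Delta^{\alpha^2/(1-\alpha^2)}.$$

Then $m_0/\ell_0\asymp\Lambda^{1/(1-\alpha)}$. The argument of $\phi$ in (A5) diverges wherever $u_i>0$. Averaging (A5), and separately evaluating it at node 1, gives

$$m\le(1+o(1))m_0^{1-\alpha}(m+\ell)^\alpha,\qquad Y\le C\big(\Delta(m+\ell)\big)^\alpha,\qquad\ell\le C\ell_0^{1-\alpha^2}(m+\ell)^{\alpha^2}.\tag{D2}$$

Therefore $m+\ell\le C\max\{m_0,\ell_0\}$ and $\max_js_j\le C\Delta\max\{m_0,\ell_0\}$. Moreover, $LY=o(\Delta\max\{m_0,\ell_0\})$.

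*The case $\Lambda\to0$.* By (D2), $m=o(\ell_0)$. For $w_i\ge\varepsilon\Delta$, (D1) gives $s_i\ge c\Delta\ell_0$. Hence (A6) reduces to

$$s_i\le(1+o(1))\kappa w_i\phi(\kappa\phi(s_i)).$$

This gives the upper bound matching (D1).

*The case $\Lambda\to\infty$.* By (D2), $\ell=o(m_0)$ and $m\le(1+o(1))m_0$. Thus (A6) gives $s_i\le(1+o(1))\kappa w_im_0$ for $w_i\ge\varepsilon\Delta$.

For the lower bound, fix $0<\vartheta<1$ and define

$$Y_0=\phi(\kappa\Delta m_0),\qquad T_0=\{i\in H:w_im_0\ge L^2Y_0\},\qquad\tilde u=\phi(\vartheta\kappa m_0w)\mathbf 1_{T_0}.$$

The set $T_0$ contains every node with $w_i\ge\varepsilon\Delta$. In the identity $m_0=b\langle(\kappa m_0w)^\alpha\rangle$, nodes outside $T_0$ contribute at most

$$C(Dm_0)^\alpha+C\varrho(L^2Y_0)^\alpha=o(m_0),$$

because $m_0\ge N^c$ and $Y_0^\alpha\le Cm_0$. Hence $\langle\tilde u\rangle\sim\vartheta^\alpha m_0$.

Since $\vartheta^\alpha>\vartheta$, (A1) gives $A\tilde u\ge\vartheta m_0w$ on $T_0$. So $\tilde u$ is a subsolution of (2), and $s_i\ge\vartheta\kappa m_0w_i$ on $T_0$. Letting $\vartheta\uparrow1$ proves (13). In both cases, the bound on $\max_js_j$ following (D2) has the order of $s_1$. ∎
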